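# On the Cost of Universality in Rotation Equivariant Point Cloud Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor Field Networks approximate every continuous equivariant function on point clouds, but the proof of this fact does not say how large the network must be. We answer this question for Lipschitz functions, with upper and lower bounds that match for all numbers of points $n$ and all small errors $\varepsilon$. With $k=\min(n,\varepsilon^{-3})$, the universal architecture of Dym and Maron needs depth $\Theta(k)$, and equivariant polynomials need degree $\Theta(k/\varepsilon)$. In particular, the cost of universality stops growing with the number of points. For energies with Lipschitz forces, the same resources give error $\varepsilon^2$, and this is also sharp. The proofs rest on a polynomial partition of unity on the space of probability measures, which locates a cloud more accurately than random subsampling does.

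## 1 Introduction

Networks for 3D point clouds are often built to respect translations, rotations and permutations. Dym & Maron (2021) proved that nothing is lost in the limit: Tensor Field Networks (TFN; Thomas et al., 2018) approximate all continuous equivariant functions.

Their argument has two steps. Equivariant polynomials are dense, and a network whose size depends only on $D$ expresses all those of degree $D$. The second step does not involve the number of points $n$, but the first gives no bound on $D$. The available estimates are discouraging. A general Lipschitz function of $n$ points needs degree of order $n/\varepsilon$, and merely telling all clouds apart needs invariants of degree of order $n^2$ (Hordan et al., 2026). This leaves open whether the network has to grow with the cloud.

We show that it does not, and we determine the size that it needs.

**Theorem** (Informal version of Theorems 3–5). *Let $k=\min(n,\varepsilon^{-3})$. To approximate every 1-Lipschitz equivariant function within $\varepsilon$, on all clouds of $n$ points and diameter at most one, the following are necessary and sufficient up to constant factors.*

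| Resource | Amount |
|---|---|
| Depth of the TFN of Dym & Maron; body order | $k$ |
| Depth of their minimal architecture; polynomial degree | $k/\varepsilon$ |
| Logarithm of the number of parameters | $k\log\big(2+1/(n\varepsilon^3)\big)$ |

The only hypothesis on the target is the ordinary Euclidean Lipschitz condition. It need not be local, be a sum of few-body terms, or be defined for other values of $n$. The error is a root mean square over the points, in the worst case over all clouds.

A natural attempt at the upper bound is to evaluate the target on a random sample of $J$ points. This gives the wrong exponent. If the cloud consists of two equal clusters, the sample misjudges their masses by about $J^{-1/2}$, which is a root mean square displacement of $J^{-1/4}$. We reach the optimal $J^{-1/3}$ by working with the *square roots* of the masses, at all spatial scales at once.

The lower bounds on depth concern networks without activation functions, as in Dym & Maron (2021). The lower bound on parameters holds for every architecture whose parameters are chosen continuously in the target. So the dependence on $n$ disappears, while the exponential dependence on $\varepsilon^{-3}$ is unavoidable.

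This paper contributes: (1) a sharp polynomial approximation theorem for point clouds, with constants independent of $n$; (2) optimal size bounds for universal TFN architectures; (3) extensions to clouds on unknown surfaces and to other dimensions and metrics.

## 2 Previous work

**Universality and completeness.** Hordan et al. (2026) showed that the degree needed to separate all 3D clouds is $\Theta(n^2)$, and deduced that TFN is complete with depth and order $O(n^2)$. Dym et al. (2026) obtained completeness with only scalar and vector features, using nonlinear messages. Neither result bounds an approximation error. Networks acting on inputs of all sizes were studied by Zweig & Bruna (2021), and Yao et al. (2026) proved universality theorems in that setting.

**Approximation rates.** Siegel et al. (2026) showed that several equivariant architectures match the rates of unconstrained networks on Hölder classes. Those rates deteriorate with $n$. The closest work to ours is Bachmayr et al. (2024). They count symmetric polynomials and derive rates for multiset functions that are *assumed* to have a convergent body-order expansion. Such expansions underlie ACE and MACE (Drautz, 2019; Batatia et al., 2022), and were established for tight-binding models by Thomas et al. (2022). We derive body-order approximation from regularity alone, at the optimal rate. For symmetric functions on the Boolean cube, see Ivanisvili et al. (2024).

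**Tools.** Our spherical kernel is that of Newman & Shapiro (1964); see also Fang & Fawzi (2021). Its advantage over sampling parallels that of quantum amplitude estimation (Beals et al., 2001; van Apeldoorn, 2021). Lemma 3 adapts the dyadic transport bounds of Dereich et al. (2013) and Weed & Bach (2019) to polynomial partitions. Lipschitz maps that commute with relabeling were studied by Cavagnari et al. (2025), and our second-order argument uses the cycle construction of Rockafellar (1966). The lower bounds use the width method of DeVore et al. (1989) and packings in the spirit of Kloeckner (2012).

## 3 A framework for proving approximation rates

### 3.1 Mathematical setup

A point cloud is a matrix $X=(x_1,\dots,x_n)\in\mathbb R^{3\times n}$. The group $G=(\mathbb R^3\rtimes \mathrm{SO}(3))\times S_n$ acts on it by rigid motions and relabeling. Outputs lie in $W_T^n$, where $(W_T,\rho_T)$ is a finite-dimensional orthogonal representation of $\mathrm{SO}(3)$. Translations act trivially on outputs. For both inputs and outputs we use the norm
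$$\|V\|=\Big(\frac1n\sum_{a=1}^n|v_a|^2\Big)^{1/2}.$$

Let $\mathcal K_n$ be the set of clouds of diameter at most one. We consider two classes of targets.

- $\mathrm{Lip}_n$ consists of the $G$-equivariant maps $f:\mathcal K_n\to W_T^n$ with $\|f(X)-f(Y)\|\le\|X-Y\|$. The factors $1/n$ cancel, so this is the usual Lipschitz condition.
- $\mathrm{Smooth}_n$ consists of the $G$-invariant $C^1$ functions $f:\mathbb R^{3\times n}\to\mathbb R$ for which $n\nabla f$ is 1-Lipschitz. Thus $f$ is the energy per particle of a system with 1-Lipschitz forces.

The *error* of an approximant $P$ is the supremum over $\mathcal K_n$ of $\|f(X)-P(X)\|$ for the first class, and of $|f(X)-P(X)|$ for the second.

A function has *body order* at most $J$ if it is a sum of functions that each depend on at most $J$ of the points.

**Notation.** Throughout,
$$k=\min(n,\varepsilon^{-3}),\qquad H=k\log\Big(2+\frac1{n\varepsilon^3}\Big).$$
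We write $\mu_X=\frac1n\sum_a\delta_{x_a}$, and $\mathsf W_p$ for the $p$-Wasserstein distance. Our tools are stated on the cube $Q=[-2,2]^d$ for $1\le p<\infty$. The main results use $d=3$ and $p=2$. Constants $C,c>0$ may depend on $d$ and $p$, but never on $n$, $\varepsilon$, $W_T$ or the target.

**Proofs.** Appendices B–E contain the proofs for Sections 3–6, in that order.

### 3.2 A sufficient condition

We approximate $f(X)$ by guessing $X$ at random from a fixed finite list and looking up the value of $f$ at the guess. If the probability of each guess is a polynomial in $X$, then so is the expected answer.

**Definition 1** (Sketch). A *$(J,D)$-sketch with error $\delta$* is a finite family of pairs $(q_\omega,\nu_\omega)$. Each $\nu_\omega$ is a probability measure on $Q$, and each $q_\omega$ is an $S_n$-invariant polynomial of body order at most $J$ and degree at most $D$. For all $X\in Q^n$ we require
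$$q_\omega(X)\ge0,\qquad \sum_\omega q_\omega(X)=1,\qquad \sum_\omega q_\omega(X)\,\mathsf W_p(\mu_X,\nu_\omega)^p\le\delta^p .$$

For a single point, the classical Jackson kernel provides such a guess. Fix an integer $r\ge3$ with $2r>p+1$.

**Lemma 1** (Rounding). *For each $j\ge0$ there are a set $\Omega_j\subset Q$, with $4\le|\Omega_j|\le C2^{jd}$, and polynomials $\pi_{j,z}$, $z\in\Omega_j$, which are nonnegative and sum to one on $Q$, such that:*

1. *$\sum_z\pi_{j,z}(x)|z-x|^p\le C2^{-jp}$ for all $x\in Q$;*
2. *each $\pi_{j,z}$ has degree less than $r2^j$ in each coordinate;*
3. *the operator $S_ju=\sum_z u(z)\pi_{j,z}$ does not raise the degree of a polynomial $u$ in any coordinate.*

A single sketch of the whole cloud handles all targets.

**Theorem 1.** *Let $d=3$ and $p=2$, and suppose that there is a $(J,D)$-sketch with error $\delta\le1$. Then $G$-equivariant polynomials of body order $J+2$ and degree $D+C/\delta$ approximate every $f\in\mathrm{Lip}_n$ with error $C\delta$. The approximant is a continuous linear function of $f$. Likewise, $G$-invariant polynomials of this body order and degree approximate every $f\in\mathrm{Smooth}_n$ with error $C\delta^2$.*

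Permutation symmetry supplies the local information that the proof needs. Comparing a cloud with its transpositions shows that nearby points have nearby outputs. Comparing it with its cyclic relabelings shows that the first-order Taylor expansion of an energy can be replaced by a one-body function.

## 4 Rates for equivariant polynomials

**Guessing a histogram.** From $J$ samples, a distribution on $m$ outcomes can be estimated with $\ell_1$ error about $\sqrt{m/J}$. Nonnegative polynomials of degree $J$ do quadratically better. Let $\Delta_m$ be the probability simplex in $\mathbb R^m$.

**Lemma 2.** *Let $J\ge m\ge4$, with $J$ even. There are finitely many points $\hat w_v\in\Delta_m$ and polynomials $g_v$ of degree at most $J$, nonnegative and summing to one on $\Delta_m$, such that*
$$\sum_v g_v(w)\,\|w-\hat w_v\|_1\le \frac{5m}{J}\qquad\text{for all }w\in\Delta_m .$$

**Combining scales.** For a measure $\lambda$ on $Q$, let $\lambda S_j$ be the measure on $\Omega_j$ with masses $\int\pi_{j,z}\,d\lambda$. Fix a finest scale $N$, and define successively coarser histograms of a probability measure $\mu$ by
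$$w_N(\mu)=\mu S_N,\qquad w_j(\mu)=w_{j+1}(\mu)S_j\quad(0\le j<N).$$

**Lemma 3.** *Each entry of $w_j(\mu)$ is the integral against $\mu$ of a polynomial of degree at most $dr2^j$. For all probability measures $\mu,\nu$ on $Q$,*
$$\mathsf W_p(\mu,\nu)\le C2^{-N}+C\sum_{j=0}^N2^{-j}\,\|w_j(\mu)-w_j(\nu)\|_1^{1/p}.$$

Coarse histograms must be guessed accurately, but they have few entries. Fine histograms have many entries, but a rough guess is enough. Balancing these costs gives the main construction.

**Theorem 2.** *Let $p\notin\{d,d+1\}$ and $0<\delta\le1$. For every $n$ there is a $(J,D)$-sketch with error $\delta$ and*
$$J\le C\delta^{-\max(p,d)},\qquad D\le C\delta^{-\max(p,d+1)} .$$
*Each $q_\omega$ is a linear combination of products of at most $J$ moments $\int x^\alpha d\mu_X$ with $|\alpha|\le C/\delta$.*

When $n$ is small, it is cheaper to round the points one at a time. Using the better of the two sketches gives a quantitative form of the density of equivariant polynomials.

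**Theorem 3** (Upper bounds). *Let $n\ge1$ and $0<\varepsilon\le1$. Every $f\in\mathrm{Lip}_n$ is within $\varepsilon$ of a $G$-equivariant polynomial of body order at most $Ck$ and degree at most $Ck/\varepsilon$. Every $f\in\mathrm{Smooth}_n$ is within $\varepsilon^2$ of a $G$-invariant polynomial with the same bounds.*

**Optimality.** These bounds cannot be improved, even for scalar outputs.

**Theorem 4** (Lower bounds). *Let $n\ge4$, $J,D\ge1$, $0<\varepsilon\le1$ and $W_T=\mathbb R$.*

1. *If functions of body order $J$ approximate all of $\mathrm{Lip}_n$ within $\varepsilon$, or all of $\mathrm{Smooth}_n$ within $\varepsilon^2$, then $J\ge ck$.*
2. *If polynomials of degree $D$ do so, then $D\ge ck/\varepsilon$.*
3. *Let $\varepsilon$ be below an absolute constant, and let $\theta:\mathrm{Lip}_n\to\mathbb R^M$ be continuous in the uniform norm. If every $f$ can be recovered within $\varepsilon$ from $\theta(f)$, then $\log M\ge cH$.*

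In particular, in the worst case over all $n$, the best $J$-body approximation of an energy with Lipschitz forces has error $\Theta(J^{-2/3})$ per particle.

## 5 Rates for Tensor Field Networks

**Layers.** Dym & Maron (2021) study three layers acting on features $V=(V_a)_{a=1}^n$. Up to Clebsch–Gordan changes of basis, they are
$$\tilde V_a=\theta_0V_a+\sum_bF(x_a-x_b)\otimes V_b,\tag{TFN}$$
$$\tilde V_a=\theta_1\sum_bF(x_a-x_b)\otimes V_b+\theta_2\sum_bF(x_a-x_b)\otimes V_a,\tag{alternative}$$
$$\tilde V_a=\theta_1\,\bar x_a\otimes V_a+\theta_2\sum_b\bar x_b\otimes V_b .\tag{minimal}$$
Here $\bar x_a$ is the centered position. The filter $F$ consists of spherical harmonics multiplied by radial functions.

**Networks.** A channel starts from $V_a=1$ and applies a sequence of layers of one type. The depth is the maximal length of these sequences. The output is the sum, over channels, of equivariant linear maps into $W_T$ applied at each point.

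**Theorem 5.** *Let $n\ge4$ and $0<\varepsilon\le1$. Each of the following networks approximates every $f\in\mathrm{Lip}_n$ within $\varepsilon$. After averaging the output over the points, each also approximates every $f\in\mathrm{Smooth}_n$ within $\varepsilon^2$.*

1. *A TFN of depth at most $Ck$, with at most $e^{CH}$ channels and filters that do not depend on $f$. The approximants lie in a fixed linear space of dimension at most $e^{CH}\dim W_T$.*
2. *A minimal network of depth at most $Ck/\varepsilon$.*
3. *An alternative network of depth at most $C\varepsilon^{-3}$, whose filters are polynomials of degree at most $C/\varepsilon$.*

*Conversely, suppose that networks of depth $J\ge1$ achieve either accuracy for $W_T=\mathbb R$, with any number of channels. For TFN and alternative layers with arbitrary filters, $J\ge ck$. If the filters are polynomials of degree at most $L$, where $L\ge1$, then also $JL\ge ck/\varepsilon$. For minimal layers, $J\ge ck/\varepsilon$.*

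Thus architectures that are equally universal can differ in cost. On large clouds, high-order filters reduce the necessary depth from order $\varepsilon^{-4}$ for the minimal network to order $\varepsilon^{-3}$.

## 6 Other domains and metrics

**Clouds on surfaces.** Scanned objects are essentially two-dimensional. Let $\mathcal K_n^A$ consist of the clouds in $\mathcal K_n$ that can be covered by $At^{-2}$ balls of radius $t$, for every $0<t\le1$. The underlying surface may differ from cloud to cloud.

**Theorem 6.** *Fix $A\ge4$ and $\beta>2$. On $\mathcal K_n^A$, the accuracies in Theorem 3 are attained with degree $C_{A,\beta}\,\varepsilon^{-3}$ and body order $C_{A,\beta}\,\varepsilon^{-\beta}$, for every $n$. For sufficiently large $n$, degree $c\varepsilon^{-3}$ and body order $c\varepsilon^{-2}$ are necessary.*

**General dimensions and metrics.** Body order and degree change regime at different values of $p$.

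**Theorem 7.** *Let $p\notin\{d,d+1\}$, and consider the functions $f:Q^n\to\mathbb R$ with $|f(X)-f(Y)|\le\mathsf W_p(\mu_X,\mu_Y)$. In the worst case over $f$ and $n$, the best uniform approximation error is*
$$\Theta\big(J^{-1/\max(p,d)}\big)\ \text{ for body order }J,\qquad \Theta\big(D^{-1/\max(p,d+1)}\big)\ \text{ for degree }D.$$

## 7 Conclusion

At accuracy $\varepsilon$, a cloud of any size costs an equivariant polynomial network no more than a cloud of $\varepsilon^{-3}$ points. We determined the resulting depth, degree and logarithmic parameter count up to constant factors.

Two questions remain open. We have not determined the exact rates at the critical exponents $p=d$ and $p=d+1$. Also, Theorem 3 approximates an energy and its forces by separate polynomials, and we do not know whether one polynomial and its gradient can attain both rates.

## A Notation

For positive measures of equal mass, $\mathsf W_p(\lambda,\lambda')^p$ is the minimum of $\int|x-y|^p$ over their couplings. We use three standard facts:

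- $\mathsf W_p$ satisfies the triangle inequality.
- $\mathsf W_p(\lambda+\gamma,\lambda'+\gamma)\le\mathsf W_p(\lambda,\lambda')$ for every positive measure $\gamma$.
- For two clouds of $n$ points, some optimal coupling is a permutation.

We write $\operatorname{dist}(X,Y)=\min_{g\in G}\|X-gY\|$. A set of clouds is *$\delta$-separated* if distinct members have $\operatorname{dist}\ge\delta$. The cloud $X-x_b$ is $X$ translated so that point $b$ is at the origin. "Symmetric" means $S_n$-invariant.

## B Proofs for Section 3

### B.1 Proof of Lemma 1

First take $d=1$, and put $L=2^j$. Let
$$\kappa(\theta)=c_L\Big(\frac{\sin(L\theta/2)}{\sin(\theta/2)}\Big)^{2r},$$
normalized to have mean one. This is an even, nonnegative trigonometric polynomial of degree $r(L-1)$. It satisfies $\kappa(\theta)\le CL(1+L|\theta|)^{-2r}$ for $|\theta|\le\pi$.

Let $\Theta$ be the grid of $2rL$ equally spaced angles containing $0$. Averaging over $\Theta$ gives the exact mean of any trigonometric polynomial of degree less than $2rL$. Given $x=2\cos\theta$, we may therefore draw $\phi\in\Theta$ with probability
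$$\frac{\kappa(\phi-\theta)}{2rL}\le C(1+L|\phi-\theta|)^{-2r},\tag{1}$$
where $|\phi-\theta|$ is the distance on the circle. Return $z=2\cos\phi$.

There are $rL+1$ possible values of $z$. The probability $\pi_{j,z}$ of each is an even trigonometric polynomial in $\theta$ of degree less than $rL$. Hence it is a polynomial in $x$ of that degree, which proves item 2. Item 1 follows from (1), from $|z-x|\le2|\phi-\theta|$, and from $2r>p+1$.

For item 3, let $u$ be the Chebyshev polynomial with $u(2\cos\theta)=\cos m\theta$. If $m\le rL$, the function $\phi\mapsto\cos(m\phi)\kappa(\phi-\theta)$ has degree less than $2rL$. So $S_ju$ is the convolution of $\cos m\theta$ with $\kappa$, which is a multiple of $u$. If $m>rL$, item 2 gives $\deg S_ju<m$.

For general $d$, round the coordinates independently. ∎

### B.2 Proof of Theorem 1

Let $K=\mathcal K_n\cap Q^n$, a compact set. For each $\omega$, choose $Y_\omega\in K$ minimizing $\mathsf W_2(\mu_Y,\nu_\omega)$. For $X\in K$ we then have $\mathsf W_2(\mu_X,\mu_{Y_\omega})\le2\mathsf W_2(\mu_X,\nu_\omega)$. Choose $j$ with $\delta/2<2^{-j}\le\delta$, and write $\pi_z=\pi_{j,z}$. Let $i(z,Y)$ be the index of a point of $Y$ nearest to $z$.

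Given $X\in K$, draw $\omega$ with probabilities $q_\omega(X)$. Independently, draw each $z_a$ with probabilities $\pi_z(x_a)$, and put $Z=(z_1,\dots,z_n)$. In the error estimates we write $Y$ for $Y_\omega$, relabeled to match $X$ optimally. All data attached to its points are relabeled with it. Then
$$\mathbb E\|X-Y\|^2\le4\delta^2,\qquad \mathbb E\|Z-X\|^2\le C\delta^2.\tag{2}$$
Since the point of $Y$ nearest to $z_a$ is at least as near as $y_a$,
$$|y_{i(z_a,Y)}-y_a|\le2|z_a-y_a|\le2|z_a-x_a|+2|x_a-y_a|.\tag{3}$$

**Lipschitz maps.** Apply the Lipschitz condition to $Y$ and to the cloud obtained by exchanging its points $a$ and $b$. By equivariance this gives
$$|f_a(Y)-f_b(Y)|\le|y_a-y_b|.\tag{4}$$
Define
$$\tilde P_a(X)=\sum_\omega q_\omega(X)\sum_z\pi_z(x_a)\,f_{i(z,Y_\omega)}(Y_\omega).\tag{5}$$
This polynomial is permutation equivariant, with body order at most $J+1$ and degree at most $D+C/\delta$. It depends linearly on finitely many values of $f$.

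Moreover, $\tilde P(X)=\mathbb EV$, where $V_a=f_{i(z_a,Y)}(Y)$. By (3) and (4),
$$\|V-f(X)\|\le\|V-f(Y)\|+\|f(Y)-f(X)\|\le2\|Z-X\|+3\|X-Y\|.$$
By (2), $\|\tilde P(X)-f(X)\|\le C\delta$ on $K$.

**Smooth energies.** Fix $Y\in K$ and put $g_a=n\nabla_af(Y)$. The map $n\nabla f$ is equivariant and 1-Lipschitz, so $|g_a-g_b|\le|y_a-y_b|$ as in (4). Taylor's formula gives
$$\Big|f(X)-f(Y)-\frac1n\sum_a\langle g_a,x_a-y_a\rangle\Big|\le\frac12\|X-Y\|^2 .\tag{6}$$

Give the complete directed graph on $\{1,\dots,n\}$ the weights
$$c_{ab}=\langle g_a,y_b-y_a\rangle+\tfrac12|y_b-y_a|^2 .$$
Take $X$ in (6) to be $Y$ relabeled along a cycle. Then $f(X)=f(Y)$, so the cycle has nonnegative total weight. The shortest-path distances $\varphi_a$ from vertex $1$ are therefore finite, and they satisfy $-c_{ba}\le\varphi_b-\varphi_a\le c_{ab}$.

Set $\ell_a(x)=\varphi_a+\langle g_a,x-y_a\rangle$. The last inequalities say that
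$$\langle g_b-g_a,y_b-y_a\rangle-\tfrac12|y_b-y_a|^2\le\ell_b(y_b)-\ell_a(y_b)\le\tfrac12|y_b-y_a|^2 .$$
Exchange $a$ and $b$, and use the bound on $|g_a-g_b|$. For every $x$ we obtain
$$|\ell_b(x)-\ell_a(x)|\le\tfrac32|y_b-y_a|^2+|y_b-y_a|\,|x-y_a|.\tag{7}$$

Define
$$T_Y(X)=f(Y)-\frac1n\sum_a\varphi_a+\frac1n\sum_a\sum_z\pi_z(x_a)\,\ell_{i(z,Y)}(x_a).$$
This is a symmetric polynomial in $X$, of body order one and degree at most $C/\delta$. Replacing $\ell_{i(z,Y)}(x_a)$ by $\ell_a(x_a)$ turns it into the Taylor polynomial in (6). By (3), (7) and Lemma 1, the replacement changes its value by at most $C(\|X-Y\|^2+\delta^2)$. Hence
$$|f(X)-T_Y(X)|\le C\big(\|X-Y\|^2+\delta^2\big).$$
Both $f$ and $T_Y$ are symmetric, so we may use the optimal matching on the right. By (2), $\tilde P=\sum_\omega q_\omega T_{Y_\omega}$ is within $C\delta^2$ of $f$ on $K$.

**Rigid motions.** In both cases put
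$$P(X)=\frac1n\sum_b\int_{\mathrm{SO}(3)}\rho_T(R)^{-1}\tilde P\big(R(X-x_b)\big)\,dR,\tag{8}$$
where $dR$ is the Haar probability measure and $\rho_T$ is trivial for energies. This polynomial is $G$-equivariant. Compared with $\tilde P$, its degree has not increased and its body order has increased by at most one.

If $X\in\mathcal K_n$, all the clouds $R(X-x_b)$ lie in $K$. Applying the average (8) to $f$ returns $f$. So the error of $P$ on $\mathcal K_n$ is at most that of $\tilde P$ on $K$. ∎

For later use, note that the estimate at $X$ uses the error of the sketch only at the clouds $R(X-x_b)$. These lie in the unit ball.

## C Proofs for Section 4

### C.1 Proof of Lemma 2

Fix a unit vector $u\in\mathbb R^m$, and let $t=\langle u,v\rangle$ with $v$ uniform on the unit sphere. The law of $t$ does not depend on $u$. Its orthonormal polynomials $h_i$ are the Gegenbauer polynomials with parameter $\lambda=(m-2)/2\ge1$. They satisfy
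$$th_i=a_{i+1}h_{i+1}+a_ih_{i-1},\qquad 4a_i^2=1-\frac{\lambda(\lambda-1)}{(i+\lambda)(i+\lambda-1)},\qquad a_i>0 .$$
For $i\ge J/2$ this gives $2a_i\ge4a_i^2\ge1-m^2/J^2$.

Write $J=2M$. Let $(c_i)_{i=M}^{2M}$ be the unit vector with entries proportional to $\sin\frac{\pi(i-M+1)}{M+2}$. It is the leading eigenvector of a path, so $\sum_ic_ic_{i-1}=\cos\frac\pi{M+2}$. The polynomial $h=\sum_ic_ih_i$ has degree $J$ and satisfies $\mathbb E\,h(t)^2=1$. Also,
$$\mathbb E\,t\,h(t)^2=\sum_i2a_ic_ic_{i-1}\ge\Big(1-\frac{m^2}{J^2}\Big)\cos\frac\pi{M+2}\ge1-\frac{m^2+2\pi^2}{J^2}\ge1-\frac{3m^2}{J^2}.$$

By Carathéodory's theorem, there are finitely many unit vectors $v$ and positive weights $b_v$ that reproduce the spherical mean of every polynomial of degree at most $2J+1$. Since $|u-v|^2=2-2\langle u,v\rangle$, every unit vector $u$ satisfies
$$\sum_vb_v\,h(\langle u,v\rangle)^2=1,\qquad\sum_vb_v\,h(\langle u,v\rangle)^2\,|u-v|^2\le\frac{6m^2}{J^2}.\tag{9}$$

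Define
$$g_v(w)=b_v\,2^{-m}\sum_{\sigma\in\{\pm1\}^m}h\Big(\sum_i\sigma_i\sqrt{w_i}\,v_i\Big)^2,\qquad\hat w_v=(v_1^2,\dots,v_m^2).$$
Averaging over signs removes all odd powers of each $\sqrt{w_i}$. So $g_v$ is a polynomial in $w$ of degree at most $J$. On $\Delta_m$ these polynomials are nonnegative, and they sum to one by (9).

For $u=(\sigma_i\sqrt{w_i})_i$ we have
$$\|w-\hat w_v\|_1=\sum_i|u_i-v_i|\,|u_i+v_i|\le2|u-v|.$$
By Cauchy–Schwarz and (9), the expected error is at most $2\sqrt6\,m/J\le5m/J$. ∎

### C.2 Proof of Lemma 3

The entry of $w_j(\mu)$ at $z$ is $\int S_N\cdots S_{j+1}\pi_{j,z}\,d\mu$. The degree bound follows from items 2 and 3 of Lemma 1.

Item 1 of that lemma shows that every positive measure $\lambda$ on $Q$ satisfies
$$\mathsf W_p(\lambda,\lambda S_j)\le C2^{-j}\lambda(Q)^{1/p}.\tag{10}$$
Let $\xi_j=w_j(\mu)-w_j(\nu)$. Its positive and negative parts $\xi_j^\pm$ both have mass $\frac12\|\xi_j\|_1$. Put $e_j=\mathsf W_p(\xi_j^+,\xi_j^-)$. Applying (10) and then leaving the common mass in place gives
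$$\mathsf W_p(\mu,\nu)\le C2^{-N}+e_N .$$

For $j\ge1$, the positive measures $\xi_j^+S_{j-1}$ and $\xi_j^-S_{j-1}$ have difference $\xi_{j-1}$. They therefore equal $\xi_{j-1}^++\gamma$ and $\xi_{j-1}^-+\gamma$ for some $\gamma\ge0$. By (10) again,
$$e_j\le C2^{-j}\|\xi_j\|_1^{1/p}+e_{j-1}.$$
Finally, $e_0\le\operatorname{diam}(Q)\|\xi_0\|_1^{1/p}$. Summing these inequalities proves the lemma. ∎

### C.3 Proof of Theorem 2

Fix tolerances $\eta_0,\dots,\eta_N\in(0,1]$. Let $J_j$ be the smallest even integer with $J_j\ge5|\Omega_j|/\eta_j$. Use Lemma 2 with degree $J_j$ to draw a guess $\hat w_j$ of $w_j(\mu_X)$, independently for each $j$. Then $\mathbb E\|\hat w_j-w_j(\mu_X)\|_1\le\eta_j$.

The outcome $\omega=(v_0,\dots,v_N)$ has probability
$$q_\omega(X)=\prod_{j=0}^Ng^{(j)}_{v_j}\big(w_j(\mu_X)\big).$$
By Lemma 3, the $j$-th factor is a combination of products of at most $J_j$ moments, each of degree at most $dr2^j$. A product of $J$ moments has body order at most $J$. So we may take
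$$J=\sum_jJ_j,\qquad D=dr\sum_j2^jJ_j .$$

By weak compactness, there is a probability measure $\nu_\omega$ on $Q$ minimizing
$$\Phi_\omega(\nu)=\sum_j2^{-j}\|w_j(\nu)-\hat w_j\|_1^{1/p}.$$
The function $t\mapsto t^{1/p}$ is subadditive, and $\Phi_\omega(\nu_\omega)\le\Phi_\omega(\mu_X)$. Thus Lemma 3 gives $\mathsf W_p(\mu_X,\nu_\omega)\le C2^{-N}+2C\Phi_\omega(\mu_X)$. By Minkowski's inequality,
$$\big(\mathbb E\,\mathsf W_p(\mu_X,\nu_\omega)^p\big)^{1/p}\le C2^{-N}+C\sum_j2^{-j}\eta_j^{1/p}.\tag{11}$$

Let $\tau=\frac12\min(|p-d|,|p-d-1|)>0$, and choose
$$\eta_j=2^{-p(N-j)}\,2^{-\tau\min(j,N-j)} .$$
The right side of (11) is then at most $C2^{-N}$. For $s\in\{d,d+1\}$,
$$\frac{2^{js}}{\eta_j}\le\begin{cases}2^{Ns}\,2^{-(s-p-\tau)(N-j)}&\text{if }p<s,\\ 2^{Np}\,2^{-(p-s-\tau)j}&\text{if }p>s.\end{cases}$$
Both bounds are geometric series in $j$. Since $J_j\le C2^{jd}/\eta_j$, we get $J\le C2^{N\max(p,d)}$ and $D\le C2^{N\max(p,d+1)}$. Take the smallest $N\ge0$ for which the error bound $C2^{-N}$ is at most $\delta$. ∎

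### C.4 Proof of Theorem 3

Let $\delta=c\varepsilon$ for a small constant $c$. If $n\ge\varepsilon^{-3}$, Theorem 2 gives a sketch with error $\delta$, with $J\le C\varepsilon^{-3}$ and $D\le C\varepsilon^{-4}$.

Otherwise, round the points independently by Lemma 1, with $2^{-j}$ a small constant multiple of $\delta$. Let $\omega$ be the multiset of rounded points and $\nu_\omega$ its empirical measure. The probability of $\omega$ is a symmetric polynomial of body order at most $n$ and degree at most $Cn/\varepsilon$. The error is at most $(\mathbb E\|Z-X\|^2)^{1/2}\le\delta$.

In both cases, Theorem 1 completes the proof. ∎

### C.5 Three lemmas for the lower bounds

We regard an invariant real function as an equivariant map with $n$ equal outputs. Averaging an approximant over its outputs and over relabelings of its input does not increase its error, degree or body order. So it is enough to consider symmetric real-valued approximants.

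**Lemma C.1.** *Let $S\subset\mathcal K_n$ be finite and $\delta$-separated. Let $\mathcal V$ be a linear space of functions whose restrictions to $S$ have dimension less than $|S|$. Then some invariant $f\in\mathrm{Lip}_n$ has uniform distance at least $\delta/2$ from $\mathcal V$ on $S$. Some $f\in\mathrm{Smooth}_n$ has distance at least $\delta^2/8$.*

*Proof.* Choose a nonzero $\lambda\in\mathbb R^S$ that annihilates $\mathcal V$. Suppose that $f(X)=h\operatorname{sign}\lambda_X$ on $S$. Then $\sum_X\lambda_X(f-v)(X)=h\|\lambda\|_1$ for every $v\in\mathcal V$, so $f$ has distance at least $h$ from $\mathcal V$.

For $s\in[-1,1]^S$, the function
$$f_s(Y)=\sum_{X\in S}s_X\max\big(0,\ \delta/2-\operatorname{dist}(Y,X)\big)\tag{12}$$
is invariant and 1-Lipschitz. This gives $h=\delta/2$.

For smooth targets we use the extension theorem of Wells (1973), in the case where all prescribed gradients vanish. It states that if $u$ is defined on a closed subset of a Hilbert space and $|u(X)-u(Y)|\le\frac14\|X-Y\|^2$, then $u$ extends to a function with 1-Lipschitz gradient.

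Apply this in the space of centered clouds with norm $\|\cdot\|$, prescribing the value $\frac18\delta^2\operatorname{sign}\lambda_X$ on the whole centered orbit of each $X\in S$. The gradient for this norm is $n\nabla$. Average the extension over $\mathrm{SO}(3)\times S_n$ and compose it with centering. The result lies in $\mathrm{Smooth}_n$ and has the prescribed values. ∎

**Lemma C.2.** *For $D\ge1$, the symmetric polynomials of degree at most $D$ in $n$ points of $\mathbb R^d$ form a space of dimension at most $\exp(CD^{d/(d+1)})$. If $d=3$ and $D\ge n^{4/3}$, the dimension is also at most $(CD^3/n^4)^n$.*

*Proof.* Counts of this kind appear in Bachmayr et al. (2024). A basis is indexed by multisets of $n$ exponents $\alpha\in\mathbb Z_{\ge0}^d$ of total degree at most $D$. Ignoring zero exponents, for any $L\ge1$ their number is at most
$$e^{D/L}\prod_{\alpha\ne0}\big(1-e^{-|\alpha|/L}\big)^{-1}\le\exp(D/L+CL^d).$$
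Here we used $-\log(1-e^{-t})\le Ct^{-1/2}e^{-t/2}$, and the fact that at most $Cj^{d-1}$ exponents have degree $j$. Take $L=D^{1/(d+1)}$.

For the second bound, let $L=D/n\ge1$ and $z=n/(2L^3)\le\frac12$. Keeping track of the size of the multiset, the number is at most
$$e^{D/L}z^{-n}\prod_{\alpha}\big(1-ze^{-|\alpha|/L}\big)^{-1}\le e^nz^{-n}e^{2z(1+L)^3}\le(CL^3/n)^n.\qquad∎$$

**Lemma C.3.** *There is an absolute constant $m_0$ such that the following hold.*

*(a) Let $m_0\le m\le n$ and $d\in\{2,3\}$. There is a $cm^{-1/d}$-separated family of at least $e^{m/10}$ clouds $X_t\in\mathcal K_n$, contained in a fixed $d$-dimensional ball of radius $\frac12$. It is indexed by words $t\in\{0,1\}^m$, and the position of each point depends on only one bit of $t$.*

*(b) Let $n\ge4$ and $\delta>0$. There is a $\delta$-separated family of at least $\big(c/(n\delta^3)\big)^{n-3}$ clouds in $\mathcal K_n$, all with the same first three points.*

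*Proof.* Let $B$ be the ball of radius $\frac12$ about the origin. We compare rigid motions in the supremum norm on $B$, viewing them inside the 12-dimensional space of affine maps.

(a) In a $d$-dimensional central section of $B$, choose $2m$ sites $u_{i,0},u_{i,1}$ with mutual distances at least $h=cm^{-1/d}$. Divide the points into $m$ groups, each of size at least $n/(2m)$. In $X_t$, place group $i$ at $u_{i,t_i}$.

By Hoeffding's inequality and greedy selection, there are at least $e^{m/8}$ words with mutual Hamming distances at least $m/4$. For two such words, at least $n/8$ points of $X_t$ are at distance at least $h$ from every point of $X_{t'}$. Hence, for all $p\ge1$,
$$\mathsf W_p(\mu_{X_t},\mu_{X_{t'}})\ge h/8.\tag{13}$$

If $\operatorname{dist}(X_t,X_{t'})<h/32$, the aligning motion lies in a fixed bounded set. That set has an $(h/32)$-net of size at most $Ch^{-12}$. Some member of the net moves $X_t$ to $\mathsf W_2$-distance less than $h/16$ from $X_{t'}$. By (13), for given $t$, each member of the net does this for at most one $t'$.

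Thus each word conflicts with at most $Ch^{-12}$ others, which is polynomial in $m$. A second greedy selection leaves at least $e^{m/10}$ words when $m\ge m_0$.

(b) Fix three non-collinear points of $B$, and let the other points range over $B^{n-3}$. Let $S$ be a maximal $\delta$-separated subset of this family. We bound the volume of the members $X'$ of the family with $\operatorname{dist}(X,X')\le\delta$, for a given $X\in S$.

For each such $X'$ there are a relabeling $\sigma$ and a rigid motion $g$ with $\|gX'-\sigma X\|\le\delta$. Fix $\sigma$. Then $g$ sends the three fixed points to within $\delta\sqrt n$ of three prescribed points. Two edge vectors of the triangle and their cross product form a basis, so this determines $g$ to within $C\delta\sqrt n$. The possible motions $g$ therefore have a $\delta$-net of size at most $Cn^6$.

Consequently, $X'$ lies in one of $Cn^6\,n!$ Euclidean balls of radius $2\delta\sqrt n$. Each meets our $3(n-3)$-dimensional family in volume at most $(C\delta)^{3(n-3)}$. By maximality, these sets cover $B^{n-3}$ as $X$ ranges over $S$. Since $n^6n!\le(Cn)^{n-3}$, comparing volumes gives the bound. ∎

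### C.6 Proof of Theorem 4

Let $A$ be a sufficiently large absolute integer.

**Body order.** If $AJ>n$, there is nothing to prove. Otherwise use Lemma C.3(a) with $m=AJ$ and $d=3$. On this family, a function of body order $J$ is a multilinear polynomial of degree at most $J$ in the bits. These polynomials form a space of dimension at most
$$\sum_{i\le J}\binom mi\le(eA)^J<e^{m/10}.$$
For either class of targets, Lemma C.1 gives $\varepsilon\ge cJ^{-1/3}$.

**Degree.** If $AD^{3/4}\le n$, use Lemma C.3(a) with $m=\lceil AD^{3/4}\rceil$. The first bound in Lemma C.2 is less than $e^{m/10}$, so Lemma C.1 gives $\varepsilon\ge cD^{-1/4}$.

Otherwise, put $D'=\max(D,n^{4/3})\le A^{4/3}D$ and use Lemma C.3(b). On that family our polynomials are symmetric in the $n-3$ free points. By Lemma C.2, their restrictions have dimension at most $(CD'^3/n^4)^{n-3}$. This is smaller than the size of the family when $\delta=cn/D'$ with $c$ small. Hence $\varepsilon\ge cn/D$.

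In both cases, $D\ge c\min(\varepsilon^{-4},n/\varepsilon)=ck/\varepsilon$.

**Parameters.** There is a $3\varepsilon$-separated set $S$ with $\log|S|\ge cH$. If $n\varepsilon^3$ is below a small constant $c_1$, this follows from Lemma C.3(b). Otherwise $H\le C\varepsilon^{-3}$, and it follows from Lemma C.3(a) with $m=\lfloor c_2\varepsilon^{-3}\rfloor$ for a small $c_2\le c_1$. Here $m\le n$, and $m\ge m_0$ because $\varepsilon$ is small.

Suppose that $M<|S|$. Apply the Borsuk–Ulam theorem to $s\mapsto\theta(f_s)$ on the boundary of $[-1,1]^S$, with $f_s$ as in (12). It gives an $s$ with $\theta(f_s)=\theta(f_{-s})$. These two functions differ by $3\varepsilon$ at some cloud, so they cannot both be recovered within $\varepsilon$. Hence $M\ge|S|$. ∎

## D Proofs for Section 5

We prove Theorem 5, using three results of Dym & Maron (2021).

- **(F1)** For each $s\ge0$, the tensor $x^{\otimes s}$ is a linear function of an admissible filter whose entries are homogeneous polynomials of degree $s$ (proof of their Theorem 2).
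- **(F2)** If an equivariant function is a sum of pointwise linear readouts of equivariant channels, then the readouts can be made equivariant by averaging over rotations (proof of their Theorem 1).
- **(F3)** Minimal networks of depth $D$ express every $G$-equivariant polynomial of degree at most $D$ (their Lemma 3 and Theorem 1).

Let $P$ be the polynomial from Theorem 3, with body order $J\le Ck$ and degree $D\le Ck/\varepsilon$. An invariant polynomial is treated as having $n$ equal outputs.

**TFN.** By translation invariance and permutation equivariance, $P_a$ is a symmetric polynomial in the vectors $u_b=x_b-x_a$, $b\ne a$. It is the same polynomial for every $a$, and each of its monomials involves at most $J$ of these vectors.

By inclusion–exclusion over coinciding indices, its entries are linear combinations of sums
$$\sum_{b_1,\dots,b_J=1}^nu_{b_1}^{\alpha_1}\cdots u_{b_J}^{\alpha_J},\qquad\sum_i|\alpha_i|\le D .$$
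The index $a$ may be included because $u_a=0$, and a zero exponent only contributes a factor $n$.

Put $b_0=a$, and substitute $u_{b_i}=\sum_{l=1}^i(x_{b_l}-x_{b_{l-1}})$. This expresses the entries of $P_a$ as linear combinations of entries of the tensors
$$U_a^{(s)}=\sum_{b_1,\dots,b_J}(x_{b_0}-x_{b_1})^{\otimes s_1}\otimes\cdots\otimes(x_{b_{J-1}}-x_{b_J})^{\otimes s_J},\qquad\sum_is_i\le D .$$
By (F1), each $U^{(s)}$ is a linear readout of a channel with $J$ TFN layers and $\theta_0=0$.

All entries of all the $U_a^{(s)}$ are symmetric polynomials of degree at most $D$ in $(u_b)_{b\ne a}$. By Lemma C.2, they span a space of dimension at most $e^{CH}$. Here we use its first bound when $n\ge\varepsilon^{-3}$, and its second bound with degree $Cn/\varepsilon\ge n^{4/3}$ otherwise.

Hence a fixed set of at most $e^{CH}$ channels already spans this space. Fact (F2) completes the proof of item 1.

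**Minimal networks.** Item 2 follows from (F3).

**Alternative networks.** Use the sketch of Theorem 2 for every $n$. Before averaging over rotations, the entries of the approximant (8) are linear combinations of
$$\sum_b(x_a-x_b)^{\alpha_0}\prod_{i=1}^J\Big(\sum_c(x_c-x_b)^{\alpha_i}\Big),\qquad J\le C\varepsilon^{-3},\quad|\alpha_i|\le C/\varepsilon .$$
For energies, there is also an average over $a$. Rotations preserve the span of these expressions, so the same holds after averaging over them.

The product at point $b$ is computed by $J$ layers with $(\theta_1,\theta_2)=(0,1)$. One more layer with $(\theta_1,\theta_2)=(1,0)$ computes the sum over $b$. Facts (F1) and (F2) give item 3.

**Necessity.** A TFN or alternative layer is linear in $V$ and introduces one new summation index. So a network of depth $J$ has body order at most $J+1$, whatever its filters and number of channels. With polynomial filters of degree at most $L$, its output has degree at most $JL$. A minimal network of depth $J$ has degree at most $J$. Theorem 4 gives the three lower bounds. ∎

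## E Proofs for Section 6

### E.1 Proof of Theorem 6

We first adapt Lemma 2 to histograms that are concentrated on an unknown small set.

**Lemma E.1.** *For all $m,J\ge1$, there is a finite-valued random guess $\hat w\in\mathbb R^m$ of $w\in\Delta_m$, whose outcome probabilities are polynomials in $w$ of degree at most $3J+4$, such that*
$$\mathbb E\|\hat w-w\|_1\le C\sum_i\min(w_i,1/J).$$

*Proof.* Denote the sum on the right by $s$, and note that $s\ge1/J$. Draw $J$ independent samples from $w$, and let $I$ be the set of outcomes seen. Then
$$\mathbb E|I|\le Js,\qquad\mathbb E\sum_{i\notin I}w_i=\sum_iw_i(1-w_i)^J\le s .$$
Merge the outcomes outside $I$ into one. If necessary, add empty outcomes so that there are at least four. Apply Lemma 2 with degree $2J+4$ to the resulting histogram. Use its guess on $I$, and guess zero elsewhere.

The expected error is at most $5(Js+4)/(2J)+s\le Cs$. The probability of each run is a monomial of degree $J$ times a polynomial of degree at most $2J+4$. ∎

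We may assume that $\beta<3$. Define $\tau\in(0,\frac14)$ by $(2+\tau)/(1-\tau)=\beta$. In Lemma 1, choose $r$ so large that $2r\tau>1$. Constants may now depend on $A$ and $\beta$.

Let $X\in\mathcal K_n^A$ lie in the unit ball. Partition its points into at most $A4^j$ groups, each contained in a ball of radius $2^{-j}$. Write $\mu_X=\sum_im_i\mu_i$, where $\mu_i$ is the empirical measure of group $i$ and $\sum_im_i=1$. We claim that
$$\sum_z w_j(\mu_i)(z)^\tau\le C.\tag{14}$$

To prove this, follow one coordinate through the roundings at scales $N,\dots,j$, using the angles from Appendix B.1. By (1), the step at scale $l$ has $L^{2r-2}$ norm at most $C2^{-l}$. On $[-1,1]$ the map $x\mapsto\arccos(x/2)$ is Lipschitz, so the starting angles within a group differ by at most $C2^{-j}$.

By Minkowski's and Markov's inequalities, the final vector of angles lies at least $t$ grid steps from a fixed center with probability at most $C(1+t)^{-(2r-2)}$. Enlarge $r$ so that $(2r-2)\tau>3$. The $\tau$-th powers of these bounds are then summable over the three-dimensional grid. Since $t\mapsto t^\tau$ is subadditive, merging angles with the same cosine preserves the bound. This proves (14).

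Now $\min(w,1/J)\le J^{\tau-1}w^\tau$. By subadditivity, (14) and Hölder's inequality,
$$\sum_z\min\big(w_j(\mu_X)(z),1/J\big)\le CJ^{\tau-1}\sum_im_i^\tau\le C(4^j/J)^{1-\tau}.$$

Repeat the proof of Theorem 2, using Lemma E.1 with $J_j=\lceil4^j2^{\beta(N-j)}\rceil$. The expected histogram errors at $X$ are at most $\eta_j=C2^{-(2+\tau)(N-j)}$. So (11), with $p=2$, gives error $C2^{-N}$. Since $2<\beta<3$,
$$\sum_jJ_j\le C2^{\beta N},\qquad\sum_j2^jJ_j\le C2^{3N}.$$
The class $\mathcal K_n^A$ is invariant under rigid motions. The upper bounds therefore follow from Theorem 1 and the remark after its proof.

For the lower bounds, use Lemma C.3(a) with $d=2$. These clouds lie in a disc of radius $\frac12$, so they belong to $\mathcal K_n^A$. The argument of Appendix C.6 with $m\asymp J$ gives $\varepsilon\ge cJ^{-1/2}$. On planar clouds, Lemma C.2 bounds the dimension by $\exp(CD^{2/3})$. Taking $m\asymp D^{2/3}$ gives $\varepsilon\ge cD^{-1/3}$. ∎

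### E.2 Proof of Theorem 7

Take the sketch from Theorem 2, and let $Y_\omega\in Q^n$ minimize $\mathsf W_p(\mu_Y,\nu_\omega)$. The polynomial $\sum_\omega q_\omega f(Y_\omega)$ has error at most $2\delta$. This proves the upper bounds.

For the lower bounds, the Lipschitz part of Lemma C.1 holds with $\mathsf W_p$ in place of $\operatorname{dist}$. The construction leading to (13) works in every dimension $d$. It gives $e^{m/8}$ clouds at mutual distances at least $cm^{-1/d}$. As in Appendix C.6, the choice $m\asymp J$ gives error at least $cJ^{-1/d}$, and the choice $m\asymp D^{d/(d+1)}$ gives error at least $cD^{-1/(d+1)}$.

Finally, take $n=J+1$ and two sites at distance one. Place $i$ points at the first site and the others at the second, for $i=0,\dots,n$. These $J+2$ clouds have mutual distances at least $n^{-1/p}$. On them, a symmetric function of body order $J$ is a polynomial of degree at most $J$ in $i$ (Minsky & Papert, 1969). Such polynomials form a space of dimension $J+1$, so Lemma C.1 gives error at least $cJ^{-1/p}$. Polynomials of degree $D$ have body order at most $D$, so their error is at least $cD^{-1/p}$. ∎
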